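# On the size of coverings in Ioffe's formula for subdifferentials of suprema

Claude

*Autonomous unpublished manuscript*

**Abstract** One version of Ioffe's formula for the subdifferential of a supremum of convex l.s.c. functions uses a covering of the domain by convex sets that generate closed cones at the reference point. We study how small such a covering can be. In a Banach space, a countable one exists if and only if the cone of feasible directions becomes closed after intersection with countably many closed hyperplanes through the origin. For an infinite dimensional Banach space, the number ν of sets needed for all functions and the weak* density τ of the dual satisfy $\nu\le\tau\le 2^\nu$. We have $\nu=\tau$ for weakly compactly generated spaces and for $\ell_1(I)$ and $\ell_\infty(I)$. For weak* topologies on duals of Banach spaces of density $\aleph_1$, the equality $\nu=\tau$ follows from Martin's Maximum, but consistently fails for some space.

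**Keywords** Convex function · Subdifferential calculus · Normal cone · Weak* density

**Mathematics Subject Classification** 49J52 · 52A41 · 46B26 · 03E35

## 1 Introduction

Consider proper convex l.s.c. functions $\varphi_t$, $t\in T$, on a locally convex space $X$, their supremum $\varphi$, and a point $\bar x\in\operatorname{dom}\varphi$. Put

$$T_\varepsilon=\{t:\varphi_t(\bar x)>\varphi(\bar x)-\varepsilon\},\qquad A_\varepsilon=\operatorname{conv}\bigcup_{t\in T_\varepsilon}\partial_\varepsilon\varphi_t(\bar x).$$

By a *covering* we mean a collection of convex sets $Q_\alpha\ni\bar x$ whose union is $\operatorname{dom}\varphi$. It is *conically closed* if all the cones $\mathbb R_+(Q_\alpha-\bar x)$ are closed. Ioffe (2012, Theorem 6.2(b)) proved that

$$\partial\varphi(\bar x)=\bigcap_{\varepsilon>0,\ \alpha}\operatorname{cl}^*\big(A_\varepsilon+N(Q_\alpha,\bar x)\big)\tag{1}$$

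for every conically closed covering, and also for every covering by sets with nonempty relative interior. Finite dimensional sections of the domain give the formula of Hantoute et al. (2008), and segments give that of López and Volle (2010).

In his closing Remark 6.7, Ioffe suggests that this freedom might be used to reduce the collection of sets. Later work uses general families of sets for ε-subdifferentials (Pérez-Aros 2019), or replaces the normal cones by expressions in the data (Correa et al. 2021; Caro and Hantoute 2026). We know of no published lower bound for the size of a conically closed covering. The purpose of this note is to find how far the reduction can go.

One set is enough precisely when $K=\mathbb R_+(\operatorname{dom}\varphi-\bar x)$ is closed. In Sect. 3 we observe that λ sets are enough, for infinite λ, if $K$ has closed intersection with the common kernel of λ continuous functionals. In particular, the weak* density τ of $X^*$ is always enough.

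The rest of the paper concerns converses. In Sect. 4 we prove that for $\lambda=\aleph_0$ this sufficient condition is also necessary, for every function on every Banach space. In Sect. 5 we show that the sharpness of the bound τ for conjugate functions on duals of spaces of density $\aleph_1$ is undecidable in ZFC, provided Martin's Maximum is consistent. In Sect. 6 we construct, on every infinite dimensional Banach space, a function whose conically closed coverings all have cardinality λ with $2^\lambda\ge\tau$. On reflexive spaces, more generally on spaces with Corson's property (C), and on $\ell_1(I)$ and $\ell_\infty(I)$, the construction requires exactly τ sets.

The examples in Sects. 4 and 6 do not depend on Ioffe's particular qualification conditions. Their lower bounds hold for every covering that yields (1) for all affine families whose supremum has the given domain. They also hold for every collection of convex sets, covering or not, that yields for all those families the primal form of (1):

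$$\varphi'(\bar x;h)=\inf_{\varepsilon>0,\ \alpha}\ \sup\{\langle x^*,h\rangle:x^*\in A_\varepsilon+N(Q_\alpha,\bar x)\}\quad\text{for all }h\in X.\tag{2}$$

No lower bound is claimed for collections that do not cover the domain and are only required to yield (1).

Apart from textbook facts and (1), we use one theorem of Todorcevic (2006). The forcing in Sect. 5 is a simple variant of those of Lopez-Abad and Todorcevic (2011), which descend from Shelah (1985). The diagonal argument in Sect. 6 was suggested by the partition theorems for trees of Rubin and Shelah (1987).

## 2 Preliminaries

Spaces are real and Hausdorff, and cones contain the origin. The symbols $\partial_\varepsilon$, $N$ and $\operatorname{cl}^*$ denote the ε-subdifferential, the normal cone and the weak* closure. Relative interiors are taken in the closed affine hull. We write $s_A$ for the support function of $A$, $i_A$ for its indicator and $A^\circ$ for its polar.

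A *gauge* is an l.s.c. sublinear function $\gamma:X\to[0,\infty]$ with $\gamma(0)=0$. It is *symmetric* if it is even, in which case its domain is a subspace. The cone $K=\mathbb R_+(\operatorname{dom}\varphi-\bar x)$ is generated by the closed convex set

$$\{h:\varphi(\bar x+h)\le\varphi(\bar x)+1\},$$

so it is the domain of a gauge, namely the Minkowski functional of this set. Conversely, the domain of a gauge γ is the cone $K$ for $\varphi=\gamma$ and $\bar x=0$.

We use three cardinals:

- $\nu(K)$ is the least number of closed convex cones with union $K$.
- $\nu(X)$ is the supremum of $\nu(K)$ over the domains $K$ of gauges on $X$.
- $\tau(X)$ is the least infinite λ such that at most λ elements of $X^*$ separate the points of $X$. For $X\ne\{0\}$ this is the weak* density of $X^*$.

If $K$ is not closed, then $\nu(K)$ is infinite. We shall repeatedly use the following form of the uniform boundedness principle.

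**Lemma 2.1** *Let γ be a symmetric gauge on a Banach space and $C\subset\operatorname{dom}\gamma$ a closed convex cone. Then $\gamma\le M\|\cdot\|$ on $C$ for some $M>0$.*

*Proof* By Baire's theorem there are $x_0\in C$ and $r,m>0$ such that $\gamma\le m$ at all points of $C$ within distance $r$ of $x_0$. If $x\in C$ and $\|x\|\le r$, then $\gamma(x)\le\gamma(x_0+x)+\gamma(-x_0)\le2m$. □

## 3 Coverings by closed cones

We first relate $\nu(K)$ to the two formulas.

**Proposition 3.1** *The least cardinality of a conically closed covering is $\nu(K)$. Every such covering satisfies (2).*

*Proof* The cones generated by a conically closed covering have union $K$. Conversely, if $K$ is the union of closed convex cones $C_\alpha$, the sets $(\bar x+C_\alpha)\cap\operatorname{dom}\varphi$ form a covering that generates these cones.

The support function of $N(Q_\alpha,\bar x)$ is $i_{C_\alpha}$, so both sides of (2) are $+\infty$ outside $K$. It remains to show that $\varphi'(\bar x;\cdot)=\inf_\varepsilon s_{A_\varepsilon}$ on $K$. This is implicit in Ioffe (2012, Lemma 4.1), and we recall the argument.

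Let $\bar x=0$ and $\varphi(0)=0$. The inclusion $A_\varepsilon\subset\partial_{2\varepsilon}\varphi(0)$ gives $\inf_\varepsilon s_{A_\varepsilon}\le\varphi'(0;\cdot)$. Now take $h\in\operatorname{dom}\varphi$, $\varepsilon>0$ and a real $c<\varphi'(0;h)$. For each $r\in(0,1)$, some $\varphi_t$ has an affine minorant $\langle x^*,\cdot\rangle+a$ whose value at $rh$ exceeds $rc$. Since $a\le0$, we have $\langle x^*,h\rangle>c$. Also $rc<(1-r)a+r\varphi(h)$, so $a>-\varepsilon$ when $r$ is small. Then $t\in T_\varepsilon$ and $x^*\in\partial_\varepsilon\varphi_t(0)$, whence $s_{A_\varepsilon}(h)>c$. □

When the domain is a subspace, no other qualification condition can lead to smaller coverings.

**Proposition 3.2** *Let $E$ be the domain of a symmetric gauge on a Banach space, and let $Q_\alpha$, $\alpha\in\mathcal A$, be convex sets containing $\bar x=0$. Suppose that one of the following holds:*

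(a) *the $Q_\alpha$ have union $E$, and (1) is valid for every family of continuous affine functions whose supremum has domain $E$;*

(b) *(2) is valid for every such family.*

*Then $E$ is the union of the cones $C_\alpha=\operatorname{cl}(\mathbb R_+Q_\alpha)$. Hence $|\mathcal A|\ge\nu(E)$.*

*Proof* After adding the norm to the gauge γ, we may assume $\gamma\ge\|\cdot\|$. Put $B=\{\gamma\le1\}$. Let $\mathcal F$ be the family of the functions $\langle x^*,\cdot\rangle-1$ with $x^*\in B^\circ$. Its supremum is $\gamma-1$.

(a) We only need to show that $C_\alpha\subset E$. Suppose $h\in C_\alpha\setminus E$. Since $B$ is closed and bounded, $B+\mathbb Rh$ is closed. Its Minkowski functional is therefore the supremum of the linear functions in $B^\circ\cap h^\perp$, and it equals γ on $E$ because $h\notin E$.

Adding these linear functions to $\mathcal F$ gives a family with supremum γ, for which $A_\varepsilon\subset h^\perp$ when $\varepsilon<1$. Every element of the right side of (1) is then nonpositive at $h$. This is impossible, since $\partial\gamma(0)$ contains the dual unit ball.

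(b) Add the zero function to $\mathcal F$. The supremum is $\max\{0,\gamma-1\}$, and $A_\varepsilon=\{0\}$ for $\varepsilon<1$. Formula (2) becomes $i_E=\inf_\alpha i_{C_\alpha}$. □

The following upper bound is the one against which all our lower bounds are measured.

**Theorem 3.3** *Let $K$ be the domain of a gauge on a locally convex space $X$, and let λ be infinite. If $L$ is the common kernel of at most λ elements of $X^*$ and $K\cap L$ is closed, then $\nu(K)\le\lambda$. In particular, $\nu(X)\le\tau(X)$.*

*Proof* Let γ be the gauge and $x_i^*$ the functionals. The sets

$$\{h:\gamma(h)\le m\langle x_i^*,h\rangle\},\qquad m\in\mathbb Z,$$

are closed convex cones in $K$, and they cover $K\setminus L$. Add the cone $K\cap L$. For the last assertion take $L=\{0\}$. □

## 4 The case of countable coverings

In this section $X$ is a Banach space. The idea is to apply Baire's theorem in many subspaces at once, and then to average the interior points that it produces.

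**Lemma 4.1** *Let a bounded closed convex set $B\ni0$ be covered by closed sets $C_1,C_2,\dots$. Let $\mathcal L$ be a nonempty family of closed subspaces such that any countably many members contain a common member. Then there are $n$ and $r\in(0,1)$ with the following property. Every member of $\mathcal L$ contains some $L\in\mathcal L$ for which*

$$(1-r)x+r(B\cap L)\subset C_n\quad\text{for some }x\in B\cap L.\tag{3}$$

*Proof* For any $L\in\mathcal L$, some $C_n$ contains a nonempty relatively open subset of the complete metric space $B\cap L$. Since $B$ is bounded and convex, (3) holds for this $n$ and some rational $r\in(0,1)$.

If the lemma failed, then for each $n$ and rational $r\in(0,1)$ there would be $L_{n,r}\in\mathcal L$ containing no member that satisfies (3) with these parameters. A member contained in all the $L_{n,r}$ would contradict the first paragraph. □

For the rest of the section, $\mathcal L$ is the family of common kernels of countable subsets of $X^*$.

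**Theorem 4.2** *Let φ be a proper convex l.s.c. function on a Banach space, $\bar x\in\operatorname{dom}\varphi$, and $K=\mathbb R_+(\operatorname{dom}\varphi-\bar x)$. If $K$ is covered by countably many closed convex cones, then one of them contains $K\cap L$ for some $L\in\mathcal L$. Consequently, a countable conically closed covering exists if and only if $K\cap L$ is closed for some $L\in\mathcal L$.*

*Proof* Intersecting the generating set from Sect. 2 with the unit ball, we get a bounded closed convex $B\ni0$ with $K=\mathbb R_+B$. Let $C_1,C_2,\dots$ be the cones, and take $n$ and $r$ from Lemma 4.1. Let $H$ be the set of points $x$ for which there is $L_x\in\mathcal L$ with

$$(1-r)x+r(B\cap L_x)\subset C_n.$$

By the lemma, $H$ meets the kernel of every continuous functional. The separation theorem gives $0\in\operatorname{cl}\operatorname{conv}H$. Hence $0\in\operatorname{cl}\operatorname{conv}H_0$ for a countable $H_0\subset H$.

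Put $L=\bigcap_{x\in H_0}L_x\in\mathcal L$, and let $b\in B\cap L$. The closed convex set $\{x:(1-r)x+rb\in C_n\}$ contains $H_0$, and so it contains the origin. Thus $rb\in C_n$. This proves $K\cap L\subset C_n$.

If the cones lie in $K$, then $K\cap L=C_n\cap L$ is closed. The converse is Theorem 3.3, and Proposition 3.1 translates both statements into statements about coverings. □

**Corollary 4.3** *Let $X$ be a Banach space.*

(a) *Suppose that $X$ contains an isomorphic copy of $X\times X$, or that $X=C(\Omega)$ with Ω compact. Then $\nu(X)\le\aleph_0$ if and only if $X^*$ is weak\* separable.*

(b) *If the density of $X$ exceeds $\mathfrak c^+$, where $\mathfrak c=2^{\aleph_0}$, then $\nu(X)>\aleph_0$.*

*Proof* We first show that $\nu(X)>\aleph_0$ whenever there are closed subspaces $Z_1\subset Z_2\subset\cdots$ with

$$L\cap Z_{n+1}\not\subset Z_n\quad\text{for all }n\text{ and all }L\in\mathcal L.\tag{4}$$

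Put

$$c_n=\inf_{L\in\mathcal L}\ \sup\{\operatorname{dist}(x,Z_n):x\in L\cap Z_{n+1},\ \|x\|\le1\}.$$

The infimum is attained because $\mathcal L$ is stable under countable intersections, so $c_n>0$. The symmetric gauge $\gamma=\sum_n(n/c_n)\operatorname{dist}(\cdot,Z_n)$ is finite on each $Z_n$. It is unbounded on the unit ball of $L\cap\operatorname{dom}\gamma$ for every $L\in\mathcal L$. By Lemma 2.1 none of these intersections is closed, and Theorem 4.2 applies.

(a) In view of Theorem 3.3, we assume $\tau(X)>\aleph_0$ and establish (4). If $X$ contains its square, it contains copies $X_1,X_2,\dots$ of itself whose sums $Z_n=X_1+\dots+X_n$ are closed and direct. Every $L\in\mathcal L$ contains a nonzero vector of $X_{n+1}$, which gives (4).

Let $X=C(\Omega)$. For open $U$, let $X_U$ consist of the functions vanishing outside $U$, and call $U$ *large* if $\tau(X_U)>\aleph_0$. It suffices to find disjoint large sets $U_1,U_2,\dots$ and to put $Z_n=X_{U_1\cup\dots\cup U_n}$.

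A union $U$ of uncountably many disjoint nonempty open sets is large, since $X_U$ contains $c_0(\omega_1)$. Any uncountable family splits into infinitely many uncountable ones, so we may assume that all disjoint families of nonempty open sets are countable. Let $F$ be the set of points all of whose open neighborhoods are large. If $F$ is infinite, take disjoint open sets $U_n$ meeting $F$.

Suppose $F$ is finite. Choose a maximal family of nonzero functions $g_i$ for which the sets $V_i=\{g_i\ne0\}$ are disjoint and not large. This family is countable, and $\bigcup V_i$ is dense in $\Omega\setminus F$. Let $\mu_{ij}$, $j\in\mathbb N$, separate the points of $X_{V_i}$. The functionals $x\mapsto\mu_{ij}(g_ix)$ and the evaluations at points of $F$ then separate the points of $X$, a contradiction.

(b) Choose inductively closed subspaces $Z_n$ of density at most $\mathfrak c^+$ such that $Z_{n+1}/Z_n$ has algebraic dimension at least $\mathfrak c^+$. Every $L\in\mathcal L$ has algebraic codimension at most $\mathfrak c$, so (4) holds. □

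## 5 The case of conjugate functions

Now let $X=Y^*$ carry the weak* topology, where $Y$ is an infinite dimensional Banach space. Convex l.s.c. functions on $X$ are conjugates of functions on $Y$, as in the relaxation problem of López and Volle (2010). Here $\tau(X)$ is the density of $Y$, so countable conically closed coverings exist when $Y$ is separable. We consider the next density, $\aleph_1$.

Todorcevic (2006) proved that under Martin's Maximum every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$. This axiom is consistent relative to a supercompact cardinal (Foreman et al. 1988).

**Theorem 5.1** *Assume Martin's Maximum. Then $\nu(Y^*,w^*)=\aleph_1$ for every Banach space $Y$ of density $\aleph_1$.*

*Proof* The upper bound is Theorem 3.3. Lifting the basis of the quotient, we obtain a biorthogonal system $(y_\xi,f_\xi)_{\xi<\omega_1}$ in $Y\times Y^*$ with $\|f_\xi\|=1$. The $y_\xi$ and the common kernel of the $f_\xi$ together span a dense subspace of $Y$. Let $m_\xi$ take every positive integer value uncountably often. Define a weak* l.s.c. symmetric gauge by

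$$\gamma(f)=\|f\|+\sum_\xi m_\xi|\langle f,y_\xi\rangle|.$$

Suppose its domain is the union of weak* closed convex cones $C_1,C_2,\dots$.

Apply Lemma 4.1, in the norm topology, to $B=\{\gamma\le1\}$ and the norm closed spans $L_\xi$ of $\{f_\eta:\eta\ge\xi\}$. We get $n$, $r$, ordinals $\xi_1<\xi_2<\cdots$ and points $x_j\in B\cap L_{\xi_j}$ with

$$(1-r)x_j+r(B\cap L_{\xi_j})\subset C_n.$$

We may take each $\xi_{j+1}$ so large that $x_j$ lies in the closed span of the $f_\eta$ with $\xi_j\le\eta<\xi_{j+1}$. The bounded sequence $(x_j)$ then tends to zero on a dense subspace of $Y$, and hence weak*.

With $\xi=\sup_j\xi_j$, it follows that $r(B\cap L_\xi)\subset C_n$. So $f_\eta\in C_n$ for all $\eta\ge\xi$. Since $\gamma(f_\eta)=1+m_\eta$, this contradicts Lemma 2.1. □

For the opposite conclusion we need a space in which any uncountable sequence of new directions can approximate, by averaging, a term of any other bounded sequence. The general facts about forcing that we use are in Kunen (1980). A vector indexed by $\omega_1$ is called *rational* if it has finite support and rational coordinates.

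**Lemma 5.2** *In a ccc forcing extension there is a norm on $c_{00}(\omega_1)$ whose completion $Y$ has density $\aleph_1$ and the following property. Let $Y_\xi$ be the closed span of the unit vectors with indices below ξ. Suppose that $y_\xi,z_\xi$, $\xi<\omega_1$, are rational vectors with*

$$\|y_\xi\|\le1,\qquad\operatorname{dist}(z_\xi,Y_\xi)\ge1.$$

*Then for every $\delta>0$ there are ξ and $z\in\operatorname{conv}\{z_\eta:\eta<\omega_1\}$ such that $\operatorname{dist}(y_\xi-z,Y_\xi)<\delta$.*

*Proof* A condition $p$ is an upper triangular rational matrix with unit diagonal, indexed by a finite set $D_p\subset\omega_1$. Its rows $h_\xi$ are functionals on $\mathbb R^{D_p}$, and they define the norm $\|y\|_p=\max_{\xi\in D_p}|h_\xi(y)|$. A condition $q$ extends $p$ if it extends the matrix and the two norms agree on $\mathbb R^{D_p}$. Any index can be added to a condition, with zeros off the diagonal.

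Consider conditions $p_0,\dots,p_J$ with domains $R\cup D_j$, where $R<D_0<\dots<D_J$, and suppose they agree on $R\times R$. In a triangular matrix extending all of them, the undetermined entries are those in $D_i\times D_j$ with $i<j$. Rows indexed outside $R$ vanish on $\mathbb R^R$. Hence we obtain a common extension if we obey the following rule:

> For $i<j$, each row indexed in $D_i$ is continued on $D_j$ as a rational multiple, with factor of modulus at most one, of a row indexed in $D_j$.

Using zero factors and the Δ-system lemma, we see that the forcing is ccc.

A generic filter defines a norm on $c_{00}(\omega_1)$. Each $h_\xi$ has norm at most one, vanishes on $Y_\xi$, and equals one at the ξ-th unit vector. So $Y$ has density $\aleph_1$.

Let $p$ force the hypothesis on the two sequences, and fix a rational $\delta>0$. For each ξ choose an extension of $p$ that decides $y_\xi$ and $z_\xi$ and whose domain contains ξ and both supports. Pass to an uncountable set of ξ for which:

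- the domains form a Δ-system with root $R$ and successive blocks above $R$;
- the matrices agree on $R\times R$, and ξ lies above $R$;
- $\|z_\xi\|\le M$ for a fixed $M$.

Take $J>M/\delta$ and $J+1$ of these indices, $\xi_0<\dots<\xi_J$. Denote their conditions by $p_j$ and their blocks by $D_j$, and put $y=y_{\xi_0}$.

The matrix on $R\times R$ is invertible, and rows indexed above $R$ vanish on $\mathbb R^R$. Therefore, for any condition $q$ having $R$ as an initial segment of its domain and any $v\in\mathbb R^{D_q}$,

$$\min_{w\in\mathbb R^R}\|v-w\|_q=\max_{\xi\in D_q\setminus R}|h_\xi(v)|.\tag{5}$$

Since $\mathbb R^R\subset Y_{\xi_j}$, (5) shows that $p_j$ has a row $g_j$, indexed in $D_j$, with $|g_j(z_{\xi_j})|\ge1$. For $\xi\in D_0$ and $j\ge1$, continue $h_\xi$ on $D_j$ as

$$\frac{h_\xi(y)}{g_j(z_{\xi_j})}\,g_j,$$

and set all other undetermined entries to zero. As $|h_\xi(y)|\le1$, the rule is obeyed and we get a common extension $q$.

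Let $v=y-J^{-1}\sum_{j=1}^Jz_{\xi_j}$. Rows indexed in $D_0$ vanish at $v$. Rows indexed in $D_j$, $j\ge1$, have modulus at most $M/J$ at $v$. By (5), $q$ forces $\operatorname{dist}(v,Y_{\xi_0})<\delta$. Thus the conditions forcing the conclusion are dense below every condition that forces the hypothesis. □

**Theorem 5.3** *If ZFC is consistent, then so is the existence of a Banach space $Y$ of density $\aleph_1$ with $\nu(Y^*,w^*)\le\aleph_0$.*

*Proof* Take $Y$ from Lemma 5.2. The domain $K$ of a weak* l.s.c. gauge is generated by a weak* compact convex subset $B\ni0$ of the dual unit ball. Each $Y_\xi$ is separable. By Theorem 3.3, it therefore suffices to find ξ such that $K\cap Y_\xi^\perp$ is either $\{0\}$ or $Y_\xi^\perp$.

Suppose the first possibility never occurs. The numbers $\sup\{\|f\|:f\in B\cap Y_\xi^\perp\}$ are positive and nonincreasing in $\xi<\omega_1$, so they all exceed some $2c>0$. Choose $f_\xi\in B\cap Y_\xi^\perp$ and rational $y_\xi$ with $\|y_\xi\|\le1$ and $\langle f_\xi,y_\xi\rangle>2c$.

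Suppose the second possibility never occurs either. Then there are $g_\xi\in Y_\xi^\perp\setminus B$ with $\|g_\xi\|\le c$. Separation, scaling and a small perturbation give rational $z_\xi$ with

$$\langle g_\xi,z_\xi\rangle>c>s_B(z_\xi).$$

In particular, $\operatorname{dist}(z_\xi,Y_\xi)\ge1$. Lemma 5.2 with $\delta=c$ now yields ξ and $z$ such that

$$2c<\langle f_\xi,y_\xi\rangle\le s_B(z)+\operatorname{dist}(y_\xi-z,Y_\xi)<2c,$$

a contradiction. □

## 6 The general case

We return to norm topologies and to ZFC. Baire's theorem is not available for uncountably many cones. Instead we attach one functional to each cone and construct, term by term, a vector that lies in none of them.

Let $(e_i,e_i^*)_{i\in I}$ be an infinite biorthogonal system in a Banach space, with $\|e_i\|=1$. Partition $I$ into sets $I_1,I_2,\dots$ of cardinality $|I|$, and put

$$\gamma(x)=\sum_{n=1}^\infty2^n\sum_{i\in I_n}|\langle e_i^*,x\rangle|,\qquad E=\operatorname{dom}\gamma.\tag{6}$$

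This is a symmetric gauge. Since $\gamma(e_i)=2^n$ for $i\in I_n$, Lemma 2.1 shows that $E$ is not closed. Hence $\nu(E)\ge\aleph_0$.

**Lemma 6.1** *For some $n$, the points of $\{e_i:i\in I_n\}$ are separated by at most $\nu(E)$ continuous functionals.*

*Proof* Let $\lambda=\nu(E)$, and write $E$ as the union of closed convex cones $C_\alpha$, $\alpha<\lambda$. By Lemma 2.1, $\gamma\le M_\alpha\|\cdot\|$ on $C_\alpha$. Fix $n_\alpha\ge1$ with $2^{n_\alpha}\ge2M_\alpha$.

A *branch* is a sequence $\sigma=((i_n,j_n))_{n\ge1}$ in which $i_n,j_n$ are distinct elements of $I_n$. Put

$$x_\sigma=\sum_{m\ge1}4^{-m}(e_{i_m}-e_{j_m}),\qquad u_n(\sigma)=\sum_{m<n}4^{-m}(e_{i_m}-e_{j_m}).$$

Then $\gamma(x_\sigma)=2$, so $x_\sigma\in E$. Also $\|x_\sigma-u_n(\sigma)\|\le3\cdot4^{-n}$.

Fix α and let $n=n_\alpha$. For $u\in X$, let $P_\alpha(u)$ be the set of $n$-th pairs $\{i_n,j_n\}$ of the branches σ with $x_\sigma\in C_\alpha$ and $u_n(\sigma)=u$. Let $H_\alpha$ be the set of $u$ for which $P_\alpha(u)$ contains infinitely many mutually disjoint pairs. We claim that

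$$\|u\|\ge4^{-n}\quad\text{for all }u\in\operatorname{conv}H_\alpha.\tag{7}$$

Write $u=\sum_l\theta_lu^l$ as a finite convex combination of points of $H_\alpha$. Choose branches $\sigma^l$ with $x_{\sigma^l}\in C_\alpha$ and $u_n(\sigma^l)=u^l$, whose $n$-th pairs are mutually disjoint. The vector $y=\sum_l\theta_lx_{\sigma^l}$ belongs to $C_\alpha$. No cancellation occurs among its coordinates in $I_n$, so $\gamma(y)\ge2^{1-n}$. Therefore

$$\|y\|\ge2^{1-n}/M_\alpha\ge4\cdot4^{-n}.$$

As $\|y-u\|\le3\cdot4^{-n}$, (7) follows.

By (7), there is $x_\alpha^*\in X^*$ that is positive on $H_\alpha$. If $\langle x_\alpha^*,u\rangle=0$, then $u\notin H_\alpha$, so a maximal disjoint subfamily of $P_\alpha(u)$ is finite. Its union is a finite set $F_\alpha(u)$ that meets every pair in $P_\alpha(u)$.

Assume the lemma is false. We construct a branch σ all of whose partial sums are annihilated by every $x_\alpha^*$, starting from $u_1(\sigma)=0$. Given $u=u_n(\sigma)$, let $F$ be the union of the sets $F_\alpha(u)$ with $n_\alpha=n$. Then $|F|\le\lambda$. By assumption, there are distinct $i_n,j_n\in I_n$ such that $e_{i_n}-e_{j_n}$ is annihilated by all the $x_\alpha^*$ and by all $e_i^*$ with $i\in F$. The first property lets the construction continue, and the second gives $i_n,j_n\notin F$.

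For each α, the $n_\alpha$-th pair of σ misses $F_\alpha(u_{n_\alpha}(\sigma))$. Thus $x_\sigma$ lies in no $C_\alpha$, although $x_\sigma\in E$. □

A Banach space has *property (C)* of Corson (1961) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Weakly compactly generated spaces, in particular reflexive ones, have this property, and for them $\tau(X)$ is the density of $X$ (see Fabian et al. 2011). The next lemma is the transfinite form of Mazur's classical construction.

**Lemma 6.2** *An infinite dimensional Banach space $X$ has a biorthogonal system of cardinality $\tau(X)$. If $X$ has property (C), the system can be chosen so that each continuous functional vanishes at all but countably many of its vectors.*

*Proof* If $\tau=\tau(X)$ is countable, any infinite biorthogonal sequence will do. Otherwise, for each $\xi<\tau$ choose a set $G_\xi$ of at most $|\xi|+\aleph_0$ norm one functionals that norms the span of the earlier vectors. Then choose a unit vector $e_\xi$ annihilated by $\bigcup_{\eta\le\xi}G_\eta$. It exists because this union has fewer than τ elements. We obtain

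$$\|u\|\le\|u+v\|\quad\text{for }u\in\overline{\operatorname{span}}\{e_\eta:\eta<\xi\},\ v\in\overline{\operatorname{span}}\{e_\eta:\eta\ge\xi\}.\tag{8}$$

Applying (8) at ξ and at $\xi+1$ shows that $e_\xi$ is at distance at least $1/2$ from the span of the other vectors. Hence biorthogonal functionals exist.

Assume (C), and suppose some functional is nonzero at uncountably many $e_\xi$. Then there are $x^*$ and a set $A\subset\tau$ of order type $\omega_1$ with $\langle x^*,e_\xi\rangle\ge1$ on $A$. By (C), the sets $\operatorname{cl}\operatorname{conv}\{e_\eta:\eta\in A,\ \eta\ge\xi\}$, $\xi\in A$, have a common point $x$, and $\langle x^*,x\rangle\ge1$. This point lies in the closed span of countably many $e_\eta$ with $\eta\in A$. So for some $\xi\in A$ it belongs to both subspaces in (8), which forces $x=0$, a contradiction. □

We can now prove the main estimate.

**Theorem 6.3** *On every infinite dimensional Banach space $X$ there is a symmetric gauge whose domain $E$ satisfies*

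$$\aleph_0\le\nu(E)\le\nu(X)\le\tau(X)\le2^{\nu(E)}.$$

*If $X$ has property (C), or if $X$ is $\ell_1(I)$ or $\ell_\infty(I)$, the gauge can be chosen so that*

$$\nu(E)=\nu(X)=\tau(X).$$

*Proof* Define $E$ by (6), using the system from Lemma 6.2, and let $\lambda=\nu(E)$. By Lemma 6.1, some $I_n$ injects into $\mathbb R^\lambda$. Hence $\tau(X)=|I_n|\le2^\lambda$. The other inequalities were established above.

Suppose that each functional vanishes at all but countably many $e_i$. Then λ functionals vanish simultaneously at all but at most λ of these vectors. If they separate the points of $\{e_i:i\in I_n\}$, we must have $|I_n|\le\lambda$. This settles the case of property (C). The same argument applies to the unit vectors of $\ell_\infty(I)$, where the coordinate functionals give $\tau\le|I|$.

For $\ell_1(I)$, use the unit vectors in (6), and again let $\lambda=\nu(E)$. As before $|I|\le2^\lambda$, so we may regard $I$ as a subset of $\{0,1\}^\lambda$. The indicators of cylinders determined by finitely many coordinates give at most λ functionals on $\ell_1(I)$.

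These functionals separate points. Indeed, if $x(i)\ne0$, choose a finite set containing $i$ outside which $x$ has norm less than $|x(i)|$. Then choose a cylinder that meets this finite set only at $i$. The sum of $x$ over that cylinder is nonzero. Hence $\tau(\ell_1(I))\le\lambda$. □

**Remark 6.4** By Proposition 3.2, every covering of these domains that satisfies either hypothesis of Ioffe's Theorem 6.2(b) has at least $\nu(E)$ members. For infinite $I$, the exact number $\nu(X)$ is $|I|$ for $c_0(I)$ and for $\ell_p(I)$ with $1<p\le\infty$. For $\ell_1(I)$ it is the least infinite λ with $2^\lambda\ge|I|$. Thus it is not determined by the density of the space. If $|I|=\mathfrak c$, countably many sets always suffice in $\ell_1(I)$, whereas continuum many are needed in $\ell_2(I)$.

**Remark 6.5** We do not know whether $\nu(X)=\tau(X)$ for every infinite dimensional Banach space in its norm topology. By Theorem 5.3, the equality cannot be proved in ZFC for all infinite dimensional locally convex spaces.
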